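\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\Sc}{\mathsf{S}}
\numberwithin{equation}{section}

\title{Testing the extreme eigenvalues of a large covariance matrix under differential privacy: sharp thresholds and a conditional computational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
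We ask how much privacy can be imposed before a spike in a large covariance matrix stops being detectable. The data are $n$ centered Gaussian vectors in dimension $d$, with $d/n\to y\in(0,1)$ and covariance $I$ or $I+\theta vv^\top$, where $\theta$ is fixed. Tests must be $\varepsilon$-differentially private on all datasets. We show that the non-private threshold $|\theta|=\sqrt y$ is attained as soon as $n\varepsilon\to\infty$, and that for $\varepsilon\le1$ the optimal error beyond the threshold is $e^{-\Theta(n\varepsilon)}$. For $\theta>\sqrt y$ one semidefinite program achieves this. For $\theta<-\sqrt y$ we give a semidefinite programming test with error $O(e^{-c\varepsilon\sqrt n})$. Assuming the conjectured hardness of sparse PCA with a negative spike, we prove that no efficient test can replace $\sqrt n$ by a larger power of $n$. In particular, for $\varepsilon=n^{-b}$ with $1/2<b<1$, a supercritical negative spike can be detected privately, but under the conjecture no efficient private test has asymptotic power above its size. In the two-sample problem with unknown covariance, the same gap holds for spikes of both signs.
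\end{abstract}

\tableofcontents

\section{Introduction}

Many classical tests for a covariance matrix are based on an extreme eigenvalue. Their behavior in large dimensions is well understood. Let $x_1,\dots,x_n$ be independent $\cN(0,\Sigma)$ vectors in $\RR^d$, with $d/n\to y\in(0,1)$. For a fixed $\theta>-1$, consider
\begin{equation}\label{one}
H_0:\Sigma=I\quad\text{versus}\quad H_1:\Sigma=I+\theta vv^\top\ \text{for some unit vector }v.
\end{equation}
The largest sample eigenvalue separates the hypotheses if $\theta>\sqrt y$, and the smallest does so if $\theta<-\sqrt y$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \citep{bbp,bs}. For $|\theta|<\sqrt y$ no test is consistent \citep{omh,pwbm}.

\citet{sang} studied the hypothesis $\Sigma=I$ in this regime under differential privacy (DP). They add Laplace noise of scale about $1/\varepsilon$ to each sample eigenvalue and then form linear spectral statistics. Their test detects alternatives that move an averaged spectral statistic by more than $n^{-1/2}$, and its privacy guarantee holds with high probability over sub-Gaussian data. A spike moves such an average by only $O(1/n)$, so the test cannot see it. They also ask for a private two-sample test. For two independent samples of size $n$, with unknown positive definite covariances, the counterpart of \eqref{one} is
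\begin{equation}\label{two}
H_0:\Sigma_1=\Sigma_2\quad\text{versus}\quad H_1:\Sigma_2^{-1}\Sigma_1\text{ has eigenvalues }\ell,1,\dots,1 .
\end{equation}
Here Roy's largest root test is consistent when $\max(\ell,1/\ell)$ exceeds
\[
\ell_*:=\frac{1+\sqrt{2y-y^2}}{1-y}.
\]

This paper determines the privacy levels at which these thresholds can be reached, with privacy required on every dataset. The statistical answer is the same in all cases: it is enough that $n\varepsilon\to\infty$. The computational answer is not. The table shows, for $\varepsilon=n^{-b}$, whether a consistent private test exists.

\begin{center}
\begin{tabular}{lcc}
\hline
 & $0\le b<1/2$ & $1/2<b<1$\\
\hline
one sample, $\theta>\sqrt y$ & yes, efficient & yes, efficient\\
one sample, $\theta<-\sqrt y$ & yes, efficient & yes, but not efficient$^*$\\
two samples, $\max(\ell,1/\ell)>\ell_*$ & yes, efficient & yes, but not efficient$^*$\\
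\hline
\end{tabular}
\end{center}

\noindent The starred impossibility statements assume that sparse PCA with a negative spike is hard at sparsity $n^{1/2+c}$ for every $c\in(0,1/2)$ (Assumption~\ref{hard}). Everything else in the table is unconditional. Thus a problem that is solved without privacy by computing one eigenvalue, and that remains solvable with privacy, becomes conjecturally intractable. Whether this happens depends on the sign of the spike.

The gap is not confined to small $\varepsilon$. At $\varepsilon=1$ and $\theta<-\sqrt y$, the best private test has error $e^{-\Theta(n)}$. Our efficient test has error $e^{-\Omega(\sqrt n)}$, and under the same conjecture no efficient test has error $e^{-n^{1/2+c}}$. Nor is the gap confined to one spike. For $1/2<b<1$ and $\kappa I\preceq\Sigma\preceq I$ with fixed $\kappa>0$ and unknown eigenvectors, the conjecture places the boundary of efficient private detection at $\Tr(I-\Sigma)=n^{b-1/2}$, up to factors $n^{o(1)}$.

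Two constructions carry the proofs. The first is a semidefinite certificate that the smallest eigenvalue survives the deletion of $k$ observations. The certificate is a matrix of coherence $1/k$. Taking a Schur complement lowers its inverse coherence by at most one, which gives a statistic of sensitivity one with no bound on the data. The second construction turns an instance of sparse PCA into a dataset. In the null case this dataset is exactly standard Gaussian. In the planted case a private test responds to it almost as it does to a sample with a negative spike.

\subsection{Related work and discussion}

Private tests for high-dimensional Gaussian means were developed by \citet{ckmuz} and \citet{narayanan}. For eigenvalues, the usual approach bounds the norm of each observation and adds noise \citep{amin}. When $d\asymp n$ this noise has order $1/\varepsilon$, which gives no consistent test at any fixed $\varepsilon$. Black-box methods avoid norm bounds by evaluating the statistic on subsamples \citep{lrss,steinke,blms}. Small subsamples change the ratio $d/n$ and hence the threshold. A general black-box method that uses a constant fraction of the data in each evaluation needs exponentially many evaluations in $1/\varepsilon$ \citep{steinke}.

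Our inefficient tests count the deletions needed to change a decision, as in the inverse sensitivity and shifted inverse mechanisms \citep{ad,fdy,lrss}. The use of convex relaxations as scores of low sensitivity follows \citet{hkm}. Our certificate is related to the dual of the sparse PCA relaxation of \citet{dgjl}, and its analysis adapts the thresholding argument of \citet{dm}.

\citet{gh} derived computational lower bounds for private sparse mean estimation from the robustness of private algorithms, and our lower bounds follow the same principle. The idea that a few outliers can mask a direction of small variance appears in lower bounds for robust estimation \citep{dks,dhpt}; the second of these papers also treats sparse vectors in random subspaces and private estimation. Hiding a vector in the orthogonal complement of a negatively spiked sample is due to \citet{bkw}. What we add is the identification of the resulting data with the spiked Wishart model at every spike size in $(-1,-y)$. We are not aware of earlier work that attains the BBP threshold under DP or separates the two spectral edges in this way.

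\subsection{Organization}

Section~\ref{s2} collects background. Section~\ref{s3} constructs the tests and studies their privacy and power. Section~\ref{s4} gives the computational lower bounds, and Section~\ref{s5} concludes. Proofs are in Appendices~\ref{appA} and~\ref{appB}.

\section{Notation and preliminaries}\label{s2}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. The Wishart law of dimension $d$, with $n$ degrees of freedom and scale $\Sigma$, is $\mathcal W_d(n,\Sigma)$. Positive constants $c,C$ may change from line to line. The \emph{risk} of a test is its largest type I error plus its largest type II error.

An algorithm is \emph{efficient} if it uses polynomially many real arithmetic operations, comparisons, square roots, Gaussian or Laplace draws, and semidefinite programs (SDPs) of polynomial size. We treat these operations as exact and do not discuss rounding. An algorithm may contain constants that depend on $n$.

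\subsection{Review on differential privacy}

Two datasets are neighbors if they differ in one row. In the two-sample problem, that row may belong to either sample.

\begin{definition}[Differential privacy; see \citealp{dr}]
A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\PP\{\mathcal M(X)\in G\}\le e^\varepsilon\PP\{\mathcal M(X')\in G\}+\delta$ for all neighbors $X,X'$ and all measurable $G$. It is $\varepsilon$-DP if this holds with $\delta=0$.
\end{definition}

A real statistic has \emph{sensitivity} at most $L$ if its values on neighbors differ by at most $L$. We use three standard facts.
\begin{enumerate}
\item[(P1)] Adding centered Laplace noise $\Lap(1/\varepsilon)$ to a statistic of sensitivity at most one is $\varepsilon$-DP, and so is any function of the result.
\item[(P2)] The rejection probability $p(X)$ of an $(\varepsilon,\delta)$-DP test has sensitivity at most $\varepsilon+\delta$. If $\delta=0$ and $p\not\equiv1$, then $\log(1-p)$ has sensitivity at most $\varepsilon$.
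\item[(P3)] If the $n$ rows are independent, a statistic of sensitivity at most $L$ has standard deviation at most $L\sqrt n$, by the Efron--Stein inequality.
\end{enumerate}

\subsection{Preliminaries in random matrix theory}

\begin{lemma}[Extreme eigenvalues]\label{rmt}
Let the data be Gaussian and $d/n\to y\in(0,1)$. The following limits hold in probability.
\begin{enumerate}
\item[(i)] \citep{bs} Let $S=n^{-1}\sum_ix_ix_i^\top$ in \eqref{one}. Under $H_0$, $\lambda_{\max}(S)\to(1+\sqrt y)^2$ and $\lambda_{\min}(S)\to(1-\sqrt y)^2$. Under $H_1$ with $\theta>\sqrt y$, $\lambda_{\max}(S)\to(1+\theta)(1+y/\theta)>(1+\sqrt y)^2$. Under $H_1$ with $\theta<-\sqrt y$, $\lambda_{\min}(S)\to(1+\theta)(1+y/\theta)<(1-\sqrt y)^2$.
\item[(ii)] \citep{j08,wy} Let $S_1,S_2$ be the two sample covariance matrices in \eqref{two}. Under $H_0$, $\lambda_{\max}(S_2^{-1}S_1)\to\ell_*^2$. Under $H_1$ with $\ell>\ell_*$, it tends to $\ell(\ell-1+y)/\{(1-y)\ell-1\}>\ell_*^2$.
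\end{enumerate}
\end{lemma}

By invariance, the laws of these eigenvalues depend on the covariances only through $\theta$ or $\ell$. We also use two tail bounds. For an $m\times d$ standard Gaussian matrix $Z$ with $m\ge d$, and $x>0$,
\begin{equation}\label{tails}
\PP\{s_{\min}(Z)\le\sqrt m-\sqrt d-x\}\le e^{-x^2/2},\qquad \PP\{\chi^2_r>x\}\le2^{r/2}e^{-x/4}.
\end{equation}
The first, on the smallest singular value, is in \citet{ds}. The second is Chernoff's bound.

\section{Privatized covariance matrix testing}\label{s3}

The following assumptions are used for power only. Privacy needs neither.

\begin{assumption}[High dimensions]\label{dim}
As $n\to\infty$, $d/n\to y\in(0,1)$, and the privacy parameter satisfies $1/n\le\varepsilon\le1$.
\end{assumption}

\begin{assumption}[Gaussian data]\label{gauss}
The rows of each sample are i.i.d.\ centered Gaussian vectors with a positive definite covariance. Different samples are independent.
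\end{assumption}

Let $X$ and $W$ be $n\times d$ datasets with rows $x_i^\top$ and $w_i^\top$. We treat three statistics at once by writing $\rho=\lambda_{\max}(B^{-1}A)$, where
\begin{center}
\begin{tabular}{llll}
(U) & $A=X^\top X$, & $B=nI$ & (largest sample eigenvalue);\\
(L) & $A=nI$, & $B=W^\top W$ & (reciprocal of the smallest sample eigenvalue);\\
(F) & $A=X^\top X$, & $B=W^\top W$ & (Roy's largest root).
\end{tabular}
\end{center}
The non-private test rejects when $\rho$ exceeds a public critical value $\lambda>0$, that is, when $B\not\succeq A/\lambda$.

\subsection{Sensitivity analysis and privacy guarantee}

Fix an integer $1\le r\le n$. For a matrix $M\succeq0$ we define a \emph{margin} $D(M)\in\{0,\dots,r\}$, which measures how firmly $B\succeq M$ holds. In case (U), put $D(M)=r$ if $nI\succeq M$ and $D(M)=0$ otherwise. In cases (L) and (F) there are two choices. The \emph{exact margin} is
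\[
D^{\rm ex}(M)=\min\Big(\{r\}\cup\Big\{|T|:\ T\subseteq\{1,\dots,n\},\ \sum_{i\notin T}w_iw_i^\top\not\succeq M\Big\}\Big).
\]
For the second choice, let $\cE_k$ be the cone of symmetric $n\times n$ matrices $E$ such that
\[
E_{ii}\ge0\quad\text{and}\quad k|E_{ij}|\le\sqrt{E_{ii}E_{jj}}\quad\text{for all }i\ne j.
\]
The \emph{certified margin} $D^{\rm sdp}(M)$ is the largest $k\in\{1,\dots,r\}$ for which some $E\in\cE_k$ satisfies
\begin{equation}\label{cert}
\|Wv-a\|^2\ge v^\top Mv+a^\top Ea\quad\text{for all }v\in\RR^d,\ a\in\RR^n.
\end{equation}
It is $0$ if there is no such $k$. To interpret \eqref{cert}, note that $a^\top Ea\ge0$ when $a$ has at most $k$ nonzero entries, by diagonal dominance. Taking $a$ to be the restriction of $Wv$ to $k$ coordinates shows that $B\succeq M$ survives the deletion of any $k$ rows.

Each margin is nonincreasing in $M$, and each vanishes when $B\not\succeq M$. Put $A(z)=\sum_i(1-z_i)x_ix_i^\top$ and define the score
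\begin{equation}\label{score}
\Sc=\begin{cases}\displaystyle\sup_{z\in[0,1]^n}\big\{D(A(z)/\lambda)-\|z\|_1\big\}&\text{in cases (U) and (F)},\\[2mm] D(A/\lambda)&\text{in case (L)}.\end{cases}
\end{equation}

\begin{theorem}[Sensitivity]\label{t1}
In all three cases and with either margin, $\Sc$ takes values in $[0,r]$ and has sensitivity at most one over all datasets. It is computed by one SDP in case (U). With the certified margin, it is computed by $r$ SDPs in cases (L) and (F).
\end{theorem}

\subsection{Privatized statistics and testing procedure}

By Theorem~\ref{t1} and (P1), the following test is $\varepsilon$-DP.

\begin{algorithm}[H]
\caption{Private extreme eigenvalue test}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The data, $\varepsilon$, a critical value $\lambda$, an integer $r$, and a choice of margin.
\STATE Compute the score $\Sc$ in \eqref{score}.
\STATE Draw $\xi\sim\Lap(1/\varepsilon)$.
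\STATE Reject $H_0$ if and only if $\Sc+\xi<r/2$.
\end{algorithmic}
\end{algorithm}

We say that the algorithm \emph{errs at resolution $t$} if it accepts although $\rho\ge(1+t)\lambda$, or rejects although $\rho\le(1-t)\lambda$. The next result holds for arbitrary population covariances.

\begin{theorem}[Agreement with the non-private test]\label{t2}
Suppose that Assumption~\ref{gauss} holds, $d\le y_0n$ with $y_0<1$, and $0<t\le1/2$.
\begin{enumerate}
\item[(i)] Consider case (U), or cases (L) and (F) with the exact margin. There are $c,C$ depending only on $y_0$ such that, if $1\le r\le ctn/\log(1/t)$, the algorithm errs at resolution $t$ with probability at most $Ce^{-ctn}+e^{-\varepsilon r/2}$.
\item[(ii)] Consider cases (L) and (F) with the certified margin. There are $c,C$ depending only on $y_0$ and $t$ such that, if $1\le r\le c\sqrt n$, this probability is at most $Ce^{-cn}+e^{-\varepsilon r/2}$.
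\end{enumerate}
\end{theorem}

\begin{remark}[Tracy--Widom calibration]
Suppose that $\varepsilon\le1$ and $\varepsilon n^{1/3}/\log n\to\infty$. In part (i) we can then take $t=o(n^{-2/3})$ with $\varepsilon r\to\infty$. If $n^{2/3}(\rho/\lambda-1)$ has a continuous limit law, the private and non-private decisions coincide with probability tending to one. In particular, the largest eigenvalue test of \citet{j01} has an efficient private version with the same critical values and the same asymptotic size.
\end{remark}

\subsection{Power study}

\begin{theorem}[Detection thresholds]\label{t3}
Under Assumptions~\ref{dim} and~\ref{gauss}, the following hold for all large $n$. The constants depend only on $y$ and $\theta$.
\begin{enumerate}
\item[(i)] If $\theta>\sqrt y$, some efficient $\varepsilon$-DP test for \eqref{one} has risk at most $Ce^{-cn\varepsilon}$.
\item[(ii)] If $-1<\theta<-\sqrt y$, some $\varepsilon$-DP test for \eqref{one} has risk at most $Ce^{-cn\varepsilon}$, and some efficient one has risk at most $Ce^{-c\varepsilon\sqrt n}$.
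\item[(iii)] Every $\varepsilon$-DP test for \eqref{one} has risk at least $e^{-n\varepsilon}$. If $|\theta|<\sqrt y$, its risk is at least $\max\{c,\,1-C\varepsilon\sqrt n\}$.
\item[(iv)] Let $\max(\ell,1/\ell)>\ell_*$ in \eqref{two}. If $n\varepsilon\to\infty$, there are $\varepsilon$-DP tests whose risk tends to zero. If $\varepsilon\sqrt n\to\infty$, they can be chosen efficient.
\end{enumerate}
\end{theorem}

\begin{remark}
Without privacy, a subcritical spike can be detected with power strictly between the size and one \citep{omh}. By (iii), this residual power disappears when $\varepsilon\sqrt n\to0$. So for $1/n\ll\varepsilon\ll n^{-1/2}$, the limiting optimal risk jumps from one to zero at $|\theta|=\sqrt y$.
\end{remark}

\section{Computational lower bounds}\label{s4}

We now give evidence that the factor $\sqrt n$ in Theorem~\ref{t3} is a limit for all efficient tests. Let $s_n$ be integers with $\sqrt n\le s_n\le n$.

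\begin{assumption}[Sparse PCA with a negative spike is hard at sparsity $s_n$]\label{hard}
Fix any $\beta,\gamma\in(0,1)$. Given $\lfloor\gamma n\rfloor$ i.i.d.\ vectors in $\RR^n$, consider testing $\cN(0,I_n)$ against $\cN(0,I_n-\beta uu^\top)$, where $u$ is an unknown unit vector with at most $s_n$ nonzero entries. For every efficient sequence of tests, the risk has a positive lower limit.
\end{assumption}

This problem involves no privacy, and it lies below its own BBP threshold because $\beta^2\gamma<1$. The assumption is conjectured to hold with $s_n=\lceil n^{1/2+c}\rceil$ for every $c\in(0,1/2)$. It is unproved. Evidence from low-degree polynomials is given by \citet{dkwb}, and by \citet{mw} for the related problem of a sparse vector in a random subspace. Versions of the negatively spiked problem are studied or used as hardness assumptions by \citet{bb}, \citet{bdt} and \citet{kkmr}.

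For a one-sample test, let $\pi(\Sigma)$ be its rejection probability under the covariance $O\Sigma O^\top$, averaged over a uniformly random orthogonal matrix $O$. The smallest power over all choices of eigenvectors is at most $\pi(\Sigma)$.

\begin{theorem}[Limits of efficient private tests]\label{t4}
Let Assumptions~\ref{dim}--\ref{hard} hold. Fix an efficient sequence of $(\varepsilon,\delta)$-DP tests with $0\le\delta\le\varepsilon$. Each statement below holds for all large $n$, with a constant $C$ that may depend on the sequence of tests and on the fixed parameters.
\begin{enumerate}
\item[(i)] Fix $\kappa>0$. For one-sample tests and all $\Sigma$ with spectrum in $[\kappa,\,1+\sqrt y-\kappa]$,
\[
|\pi(\Sigma)-\pi(I)|\le C\varepsilon s_n\|\Sigma-I\|_*.
\]
\item[(ii)] In problem \eqref{one} with $-1<\theta<-\sqrt y$, the risk is at least $1-C\varepsilon s_n$. If $\delta=0$, it is also at least $C^{-1}e^{-C\varepsilon s_n}$.
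\item[(iii)] In problem \eqref{two} with any fixed $\ell>0$, the risk is at least $1-C\varepsilon s_n$.
\end{enumerate}
\end{theorem}

For $\Sigma\preceq I$, part (i) is matched by a test that only counts short observations. Let $m_d$ be the median of $\chi^2_d$.

\begin{theorem}[A matching test]\label{t5}
Let Assumptions~\ref{dim} and~\ref{gauss} hold, with $\varepsilon\le n^{-1/2}$ and $n\varepsilon\to\infty$. Fix $\alpha\in(0,1)$, and reject when
\[
\#\{i:\|x_i\|^2\le m_d\}+\Lap(1/\varepsilon)>\frac n2+\sqrt{\frac{n/4+2/\varepsilon^2}{\alpha}}.
\]
This test is $\varepsilon$-DP and has level $\alpha$. Its power tends to one along any sequence $\Sigma\preceq I$ with $\varepsilon\sqrt n\,\Tr(I-\Sigma)\to\infty$.
\end{theorem}

\begin{remark}
Let $\varepsilon=n^{-b}$ with $1/2<b<1$. Suppose that $k$ eigenvalues of $\Sigma$ equal a fixed number in $(0,1-\sqrt y)$ and the rest equal one. Private detection is possible already for $k=1$. Efficient private detection is possible for $k\gg n^{b-1/2}$, and under the conjecture it is impossible for $k\le n^{b-1/2-c}$. Since $\theta$ in Theorem~\ref{t4}(ii) can be close to $-1$, the conjecture also implies that no efficient private algorithm estimates the smallest sample eigenvalue within a constant factor, with probability $2/3$ for every Gaussian population.
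\end{remark}

\section{Concluding remarks}\label{s5}

For Gaussian data in the proportional regime, privacy leaves the BBP threshold in place until $\varepsilon$ is of order $1/n$. The computational cost depends on where the private data enter the ratio $B^{-1}A$. A private numerator is handled by a convex program at every such privacy level. A private denominator is handled efficiently down to $\varepsilon\asymp n^{-1/2}$ and, under the sparse PCA conjecture, at no smaller power of $n$.

Several questions remain. Our power results assume Gaussian data, and an extension to other populations would need a substitute for rotation invariance. We do not treat the critical case $|\theta|=\sqrt y$, or the computational threshold when $d/n\to0$. It would also be valuable to derive Theorem~\ref{t4} from the planted clique conjecture.

\appendix

\section{Proof of main results}\label{appA}

\subsection{Proof of Theorem~\ref{t1}}

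Taking $z=0$ shows $\Sc\ge0$, and clearly $\Sc\le r$. By symmetry, it suffices to show that replacing one row lowers $\Sc$ by at most one.

\textbf{A row of $X$.} Suppose that row $j$ is replaced. Given $z$, raise $z_j$ to one. This increases $\|z\|_1$ by at most one. The resulting matrix $A(z)$ does not depend on row $j$, and it is no larger than before, so its margin is no smaller.

\textbf{A row of $W$.} Let $W'$ differ from $W$ in row $j$. We show that for each fixed $M$ the margins differ by at most one. For the exact margin, if deleting $T$ destroys the inequality for one dataset, then deleting $T\cup\{j\}$ destroys it for the other.

For the certified margin, let $E\in\cE_k$ satisfy \eqref{cert} for $W$. We may assume $k\ge2$. If $E_{jj}=0$, then row $j$ of $E$ vanishes and we put $E'=E$. Otherwise put
\[
E'=E-\frac{Ee_je_j^\top E}{E_{jj}}.
\]
In both cases $E'\preceq E$, and row and column $j$ of $E'$ vanish. For distinct $i,l\ne j$,
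\[
E'_{ii}\ge(1-k^{-2})E_{ii},\qquad |E'_{il}|\le(k^{-1}+k^{-2})\sqrt{E_{ii}E_{ll}}.
\]
Since $(k^{-1}+k^{-2})/(1-k^{-2})=1/(k-1)$, we have $E'\in\cE_{k-1}$. Given $v$ and $a$, let $\tilde a$ agree with $a$ except that $\tilde a_j=w_j^\top v$. Then
\[
\|W'v-a\|^2\ge\|Wv-\tilde a\|^2\ge v^\top Mv+\tilde a^\top E'\tilde a=v^\top Mv+a^\top E'a.
\]
Hence the certified margin for $W'$ is at least $k-1$.

\textbf{Computation.} In case (U), $\Sc$ is the positive part of $r-\min\{\|z\|_1:z\in[0,1]^n,\ A(z)\preceq n\lambda I\}$. Condition \eqref{cert} with $M=A(z)/\lambda$ and the condition $E\in\cE_k$ read
\[
\begin{pmatrix}W^\top W-A(z)/\lambda&-W^\top\\-W&I-E\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}E_{ii}&kE_{ij}\\kE_{ij}&E_{jj}\end{pmatrix}\succeq0\quad(i\ne j).
\]
These constraints are affine in $(z,E)$. In case (F), let $\nu_k$ be the minimum of $\|z\|_1$ over $z\in[0,1]^n$ subject to them. Then $\Sc=\max\{0,\max_{k\le r}(k-\nu_k)\}$. In case (L) we check feasibility for each $k$, with $A(z)$ replaced by $nI$. \qed

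\subsection{Proof of Theorem~\ref{t2}}

We have $\PP\{|\xi|\ge r/2\}=e^{-\varepsilon r/2}$. So it suffices to show, outside an event of the stated probability, that $\rho\ge(1+t)\lambda$ implies $\Sc=0$ and that $\rho\le(1-t)\lambda$ implies $\Sc=r$.

For any $c_0>0$, the bound $\binom nr\le(en/r)^r$ gives
\begin{equation}\label{union}
\binom nr2^{r/2}\le e^{c_0tn}\quad\text{whenever }r\le ctn/\log(1/t),
\end{equation}
provided $c$ is small enough in terms of $c_0$. The restriction on $r$ in part (ii) implies the one in part (i) if its constant is small enough. Steps 1 and 2 therefore apply to both parts.

\textbf{Step 1. Rejection.} Let $\rho\ge(1+t)\lambda$. In case (L), $B\not\succeq A/\lambda$ and so $\Sc=0$.

In the other cases, choose $v\ne0$ as a function of $(A,B)$ with $v^\top Av=\rho\,v^\top Bv$. Left multiplication of $X$ by an orthogonal matrix preserves the law of $X$ and does not change $(A,B)$. Hence $u=Xv/\|Xv\|$ is uniform on the unit sphere of $\RR^n$. Write $u=g/\|g\|$ with $g$ standard Gaussian. By \eqref{tails} and \eqref{union},
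\[
\PP\Big\{\max_{|T|=r}\sum_{i\in T}u_i^2>\frac t4\Big\}\le\PP\{\|g\|^2<n/2\}+\binom nr2^{r/2}e^{-tn/32}\le Ce^{-ctn}.
\]
Outside this event, every $z\in[0,1]^n$ with $\|z\|_1\le r$ satisfies
\[
v^\top A(z)v=\Big(1-\sum_iz_iu_i^2\Big)v^\top Av\ge(1-t/4)(1+t)\lambda\,v^\top Bv>\lambda\,v^\top Bv.
\]
Thus $D(A(z)/\lambda)=0$ for these $z$. Any $z$ with $\|z\|_1>r$ contributes a negative value to \eqref{score}. So $\Sc=0$.

\textbf{Step 2. Acceptance with the exact margin.} Put $M=A/\lambda$. We must show that $M\preceq(1-t)B$ implies $D(M)=r$. This is immediate in case (U).

In the other cases we condition on $M$, which is independent of $W$. Both margins are unchanged by $(W,M)\mapsto(WR,R^\top MR)$ for invertible $R$, so we may assume that $W$ is standard Gaussian. For $|T|=r$, put $B_T=\sum_{i\notin T}w_iw_i^\top$. By \eqref{tails} there is $c_1=c_1(y_0)>0$ such that
\begin{equation}\label{low}
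B_T\succeq c_1nI
\end{equation}
except with probability $e^{-c_1n}$. Let $v_T$ be a unit vector maximizing $v^\top Mv/v^\top B_Tv$, chosen as a function of $(M,B_T)$. It is independent of the rows in $T$, so $\sum_{i\in T}(w_i^\top v_T)^2\sim\chi^2_r$. This sum is at most $c_1tn/2$ except with probability $2^{r/2}e^{-c_1tn/8}$.

By \eqref{union}, both properties hold for all $T$ outside an event of probability $Ce^{-ctn}$. They give $v_T^\top Bv_T\le(1+t/2)v_T^\top B_Tv_T$. If $M\preceq(1-t)B$, then
\[
v_T^\top Mv_T\le(1-t)(1+t/2)\,v_T^\top B_Tv_T,
\]
and the choice of $v_T$ yields
\begin{equation}\label{stable}
M\preceq(1-t/2)B_T.
\end{equation}
By monotonicity, \eqref{low} and \eqref{stable} hold for all $|T|\le r$. Hence $D^{\rm ex}(M)=r$, which proves (i).

\textbf{Step 3. Acceptance with the certified margin.} We continue in the setting of Step 2. On the event $M\preceq(1-t)B$, define
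\[
H=W(B-M)^{-1}W^\top,\qquad\text{so that}\quad 0\preceq H\preceq t^{-1}I.
\]
Minimizing over $v$ gives $\min_v\{\|Wv-a\|^2-v^\top Mv\}=a^\top(I-H)a$. So any $E\preceq I-H$ satisfies \eqref{cert}.

Except with probability $Ce^{-cn}$, every row has $\|w_i\|^2\le2n$. The Sherman--Morrison formula, together with \eqref{low} and \eqref{stable} for $T=\{i\}$, then gives
\[
1-H_{ii}=\frac1{1+w_i^\top(B_{\{i\}}-M)^{-1}w_i}\ge\frac1{1+4/(c_1t)}=:2\eta.
\]
Conditionally on $(B,M)$, the law of $H$ is invariant under orthogonal conjugation. Lemma~\ref{thresh} provides a constant $K$ and a symmetric matrix $N$ with zero diagonal such that $|H_{ij}-N_{ij}|\le K/\sqrt n$ for $i\ne j$, and $\|N\|\le\eta$ except with probability $Ce^{-cn}$. Put
\[
E=I-H+N-\eta I.
\]
Then $E\preceq I-H$, $E_{ii}\ge\eta$, and $|E_{ij}|\le K/\sqrt n$ for $i\ne j$. So $E\in\cE_r$ whenever $r\le\eta\sqrt n/K$, and $D^{\rm sdp}(M)=r$. This proves (ii). \qed

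\subsection{Proof of Theorem~\ref{t3}}

Use case (U) for (i), case (L) for (ii) and case (F) for (iv), exchanging the samples if $\ell<1$. By Lemma~\ref{rmt}, $\rho$ has limits $\rho_0<\rho_1$ under the null and the alternative. Fix $\lambda$ and $t\le1/2$ with $\rho_0<(1-t)\lambda$ and $(1+t)\lambda<\rho_1$. Apply Theorem~\ref{t2}(i) with $r=\lfloor cn\rfloor$, or Theorem~\ref{t2}(ii) with $r=\lfloor c\sqrt n\rfloor$. This proves (iv).

In the one-sample problem, the extreme singular values of $n^{-1/2}Z\Sigma^{1/2}$ are $(\|\Sigma\|/n)^{1/2}$-Lipschitz functions of the standard Gaussian matrix $Z$. Their medians converge by Lemma~\ref{rmt}. Gaussian concentration shows that the event $\rho>(1-t)\lambda$ under $H_0$, and the event $\rho<(1+t)\lambda$ under $H_1$, have probability at most $Ce^{-cn}$. Since $\varepsilon\le1$, this proves (i) and (ii).

For (iii), let $p$ be the rejection probability and let $\alpha$ be the size. Any two datasets differ in at most $n$ rows, so the type II error is at least $e^{-n\varepsilon}(1-\alpha)$. Hence the risk is at least $e^{-n\varepsilon}$.

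Now let $|\theta|<\sqrt y$, and let $\mathcal L$ be the likelihood ratio of the alternative with uniformly random $v$. By Lemma~\ref{second}, $\EE_0\mathcal L^2\le C$. The average power is $\EE_0(p\mathcal L)\le\sqrt{C\alpha}$, so the risk is at least $c$. Finally, by (P2) and (P3),
\[
\EE_0(p\mathcal L)-\alpha=\operatorname{Cov}_0(p,\mathcal L)\le C\varepsilon\sqrt n.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{t4}}

We begin with the reduction. Call a measurable function $g$ of an $n\times m$ matrix \emph{invariant} if $g(XO)=g(X)$ for every orthogonal $O$. For such $g$, write $\EE_\theta g$ for its mean when the rows are i.i.d.\ $\cN(0,I_m+\theta vv^\top)$. This does not depend on the unit vector $v$.

\begin{lemma}[Reduction]\label{red}
Let $m/n\to y\in(0,1)$, let $\kappa>0$ be fixed, and let $\theta=\theta_n\in[\kappa-1,-y-\kappa]$. Put $\beta=1-y\kappa/2$ and $\gamma=1-y/2$. For large $n$, there is an efficient randomized map from instances of the problem in Assumption~\ref{hard} to $n\times m$ matrices $X$ with the following properties.
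\begin{enumerate}
\item[(a)] In the null case, $X$ has i.i.d.\ standard Gaussian entries.
\item[(b)] In the planted case, $g(X)=\EE_\theta g+O_p(Ls_n)$ for every invariant $g$ of sensitivity at most $L$, uniformly in $g$ and in the planted vector $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. The map.} Define $\beta_n$ by
\begin{equation}\label{beta}
|\theta|=\frac{m}{m+(1-\beta_n)(n-m)}.
\end{equation}
For large $n$ we have $0<\beta_n\le\beta$ and $n-m\le\lfloor\gamma n\rfloor$. Keep $n-m$ of the given vectors. Multiply each by $\sqrt{\beta_n/\beta}$ and add independent $\cN(0,(1-\beta_n/\beta)I_n)$ noise. Let $Y$ be the $n\times(n-m)$ matrix with these columns. Their law is $\cN(0,I_n)$ in the null case and $\cN(0,I_n-\beta_nuu^\top)$ in the planted case.

Let the columns of the $n\times m$ matrix $U$ be a uniformly random orthonormal basis of the orthogonal complement of the column space of $Y$. Draw $G\sim\mathcal W_m(n,I)$ independently, and output
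\[
X=UG^{1/2}.
\]
The law of $U$ is invariant under right rotations, so a Cholesky factor can be used in place of $G^{1/2}$. The map is therefore efficient. In the null case $U$ is a uniform frame, and (a) follows from the polar decomposition of a Gaussian matrix. From now on we consider the planted case.

\textbf{Step 2. The overlap.} Put $q=\|U^\top u\|^2$ and $P=I_n-uu^\top$. The vector $a=Y^\top u\sim\cN(0,(1-\beta_n)I)$ is independent of $Y^\top PY\sim\mathcal W_{n-m}(n-1,I)$. By the Sherman--Morrison formula,
\[
q=1-a^\top(aa^\top+Y^\top PY)^{-1}a=\frac1{1+a^\top(Y^\top PY)^{-1}a}.
\]
The last quadratic form is a multiple of Hotelling's statistic. Its law is that of $(1-\beta_n)\chi^2_{n-m}/\chi^2_m$, with independent numerator and denominator. By \eqref{beta},
\begin{equation}\label{q}
q=|\theta|+O_p(n^{-1/2}).
\end{equation}

\textbf{Step 3. The law of $PX$.} Write $U^\top u=\sqrt q\,w$. The vector $w$ is uniform on the unit sphere of $\RR^m$ and independent of $(q,G)$. We condition on $q$. The Gram matrix of $PX$ is
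\[
\Gamma=G^{1/2}(I-qww^\top)G^{1/2}.
\]
It has the same eigenvalues as $(I-qww^\top)^{1/2}G(I-qww^\top)^{1/2}$. The laws of both matrices are invariant under orthogonal conjugation, so these laws are equal. Thus the law of $\Gamma$ is the mixture of $\mathcal W_m(n,\Sigma_v)$ over uniform $v$, where $\Sigma_v=I-qvv^\top$.

The conditional law of $PX$ is also invariant under left multiplication by orthogonal maps that fix $u$. Hence $PX=V\Gamma^{1/2}$, where $V$ is a uniform $m$-frame in $u^\perp$, independent of $\Gamma$.

For comparison, let $Z$ have $n$ i.i.d.\ $\cN(0,\Sigma_v)$ rows. Then $PZ$ has the same representation, with Gram matrix $\mathcal W_m(n-1,\Sigma_v)$. The density of $\mathcal W_m(n,\Sigma_v)$ with respect to $\mathcal W_m(n-1,\Sigma_v)$ is proportional to the square root of the determinant. By Bartlett's decomposition and $\operatorname{Var}\chi_k\le1$, its second moment is
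\[
\prod_{k=n-m}^{n-1}\frac{k}{(\EE\chi_k)^2}\le\prod_{k=n-m}^{n-1}\frac k{k-1}=\frac{n-1}{n-m-1}\le C.
\]
So the conditional law of $PX$ is a mixture over $v$ of laws whose densities with respect to the law of $PZ$ have second moment at most $C$.

\textbf{Step 4. Conclusion.} Since $u$ is sparse, multiplication by $P$ changes at most $s_n$ rows of any matrix. With (P3), this gives
\[
\big\{\EE\,|g(PZ)-\EE_{-q}g|^2\big\}^{1/2}\le Ls_n+L\sqrt n\le2Ls_n.
\]
By Step 3 and the Cauchy--Schwarz inequality,
\[
\EE\big[\,|g(X)-\EE_{-q}g|\ \big|\ q\big]\le Ls_n+\EE\big[\,|g(PX)-\EE_{-q}g|\ \big|\ q\big]\le CLs_n.
\]
Finally, couple two Gaussian samples row by row. This bounds $|\EE_{-q}g-\EE_\theta g|$ by $Ln$ times the total variation distance between $\cN(0,1-q)$ and $\cN(0,1+\theta)$. By \eqref{q} and $1+\theta\ge\kappa$, the bound is $O_p(L\sqrt n)$. This proves (b).
\end{proof}

\textbf{Proof of (i).} We may decrease $\kappa$ so that $2\kappa\le\sqrt y-y$. Let the eigenvalues of $\Sigma$ be $1+\theta_j$, with $|\theta_1|\ge\dots\ge|\theta_d|$, and put $\tau=\sum_j|\theta_j|$. Since $\varepsilon s_n\ge n^{-1/2}$, the claim is trivial unless $\tau\le y\sqrt n/4$. We assume this bound.

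Let $\pi_j$ be the value of $\pi$ at the covariance with eigenvalues $1+\theta_1,\dots,1+\theta_j,1,\dots,1$. Put $d_j=d-j+1$. Define a test on $n\times d_j$ matrices as follows: append $j-1$ independent Gaussian columns with variances $1+\theta_1,\dots,1+\theta_{j-1}$, multiply on the right by a uniformly random orthogonal matrix, and run the given test. This derived test is efficient. Its rejection probability $p_j$ is invariant, has sensitivity at most $2\varepsilon$, and satisfies
\[
\EE_0p_j=\pi_{j-1},\qquad\EE_{\theta_j}p_j=\pi_j.
\]

\emph{Small spikes.} Suppose $n\theta_j^2\le d_j/2$. Use Lemma~\ref{second}, the inequality $(1-x)^{-1/2}-1\le x$ on $[0,1/2]$, (P3), and the Cauchy--Schwarz inequality. They give
\[
|\pi_j-\pi_{j-1}|\le2\varepsilon n|\theta_j|/\sqrt{d_j}.
\]
The sequences $|\theta_j|$ and $d_j^{-1/2}$ are oppositely ordered. Chebyshev's sum inequality gives $\sum_j|\theta_j|d_j^{-1/2}\le2\tau/\sqrt d$. So the small spikes contribute at most $C\varepsilon\sqrt n\,\tau$ in total.

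\emph{Large spikes.} Suppose $n\theta_j^2>d_j/2$. Since $|\theta_j|\le\tau/j$, we get $j^2d_j<2n\tau^2\le y^2n^2/8$. For large $n$ this excludes $j>d/2$, and then forces $j=O(\sqrt n)$. Hence $d_j/n\to y$ uniformly over these indices, and $|\theta_j|\ge c$. There are thus at most $\tau/c$ such indices. It remains to prove, uniformly over them and over $\Sigma$, that
\begin{equation}\label{step}
|\pi_j-\pi_{j-1}|\le C\varepsilon s_n.
\end{equation}
If $|\theta_j|\le\sqrt y-\kappa$, this follows from Lemma~\ref{second} and (P3). Otherwise $\theta_j\in[\kappa-1,-y-\kappa]$, by the restriction on the spectrum of $\Sigma$.

Suppose that \eqref{step} fails in the latter case. Then there are a subsequence of $n$ and choices of $\Sigma$ and $j$ along which $|\pi_j-\pi_{j-1}|/(\varepsilon s_n)\to\infty$. Given an instance of sparse PCA, form $X$ by Lemma~\ref{red} with $m=d_j$ and $\theta=\theta_j$. Run the derived test $n^2$ times on $X$, with fresh randomness, and let $\hat p$ be the rejection frequency. Then $\hat p=p_j(X)+O_p(1/n)$.

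By Lemma~\ref{red} and (P3), $\hat p=\pi_{j-1}+O_p(\varepsilon s_n)$ in the null case, and $\hat p=\pi_j+O_p(\varepsilon s_n)$ in the planted case, uniformly in $u$. Deciding by the nearer of the two values is an efficient test whose risk tends to zero along the subsequence. This contradicts Assumption~\ref{hard}. So \eqref{step} holds, and summing over $j$ proves (i).

\textbf{Proof of (ii).} The risk is at least $1-\{\pi(I+\theta vv^\top)-\pi(I)\}$, so the first bound follows from (i).

For the second, precede the test by a uniformly random right rotation. This preserves privacy and efficiency, does not increase the risk, and makes the rejection probability $p$ invariant. If the bound fails, then along a subsequence the risk is at most $K_n^{-1}e^{-K_n\varepsilon s_n}$ for some $K_n\to\infty$. Run the test once on the matrix $X$ of Lemma~\ref{red}, with $m=d$ and $\kappa$ small. In the null case it rejects with probability tending to zero.

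In the planted case, apply the lemma to $g=\log(1-p)$, which has sensitivity at most $\varepsilon$. By Jensen's inequality,
\[
\log\{1-p(X)\}\le\log\EE_\theta(1-p)+O_p(\varepsilon s_n)\le-\log K_n-K_n\varepsilon s_n+O_p(\varepsilon s_n).
\]
So the test rejects with probability tending to one, uniformly in $u$. This contradicts Assumption~\ref{hard}.

\textbf{Proof of (iii).} If $\ell\ge1$, take $\Sigma_1=I$ and $\Sigma_2=I+(1/\ell-1)vv^\top$. Simulating the first sample turns a two-sample test into an efficient one-sample test with the same privacy parameters, and (i) applies. If $\ell<1$, take $\Sigma_2=I$ and $\Sigma_1=I+(\ell-1)vv^\top$, and simulate the second sample. \qed

\subsection{Proof of Theorem~\ref{t5}}

The count has sensitivity one, so the test is $\varepsilon$-DP. The noisy count has variance at most $n/4+2/\varepsilon^2$ under every $\Sigma$, and mean $n/2$ under $H_0$. Chebyshev's inequality gives the level.

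Let $\Sigma\preceq I$ and $\tau=\Tr(I-\Sigma)$. Write $\|x_1\|^2=Q(1-\omega)$, where $Q\sim\chi^2_d$ is independent of $\omega=u^\top(I-\Sigma)u\in[0,1]$ and $u$ is uniform on the sphere. We have $\EE\omega=\tau/d$ and $\EE\omega^2\le3\tau^2/d^2$. The Paley--Zygmund inequality gives $\PP\{\omega\ge\tau/(2d)\}\ge1/12$. Hence
\[
\PP\{\|x_1\|^2\le m_d\}-\frac12\ge\frac1{12}\,\PP\Big\{m_d<Q\le m_d\Big(1+\frac\tau{2d}\Big)\Big\}\ge c\min\Big\{1,\frac\tau{\sqrt d}\Big\}.
\]
The last step uses $m_d=d+O(1)$ and the fact that the $\chi^2_d$ density is at least $c/\sqrt d$ on $[m_d,m_d+\sqrt d]$.

The mean of the noisy count therefore exceeds $n/2$ by at least $c\min\{n,\tau\sqrt n\}$, which is of larger order than $1/\varepsilon$. Its standard deviation and the offset in the threshold are $O(1/\varepsilon)$, because $\varepsilon\le n^{-1/2}$. Chebyshev's inequality shows that the power tends to one. \qed

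\section{Technical lemmas}\label{appB}

\begin{lemma}[Thresholding a rotated matrix]\label{thresh}
For all $\eta,b_0>0$ there are $K,c,C>0$ with the following property. Let $H_0$ be a symmetric $n\times n$ matrix with $\|H_0\|\le b_0$, and let $H=OH_0O^\top$ with $O$ uniform on $SO(n)$. Put $N_{ii}=0$ and
\[
N_{ij}=\operatorname{sign}(H_{ij})\max\{|H_{ij}|-K/\sqrt n,\,0\}\qquad(i\ne j).
\]
Then $\PP\{\|N\|>\eta\}\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
We may assume $b_0=1$ and $n\ge3$. For $g,h$ in the unit ball, put $F(O)=g^\top Nh$. Changing the signs of row $i$ of $O$ and of one row outside $\{i,j\}$ changes the sign of $N_{ij}$. So $\EE F=0$.

Along a curve in $SO(n)$ of unit Frobenius speed, $\|\dot H\|_F\le2$. Almost everywhere along it,
\[
|\dot F|\le2\Big(\sum_{i,j}g_i^2h_j^2\,\mathbf 1\{|H_{ij}|\ge K/\sqrt n\}\Big)^{1/2}\le L:=2\min\Big\{1,\frac{\sqrt n\,\|h\|_\infty}K\Big\}.
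\]
Here we used that each row of $H$ has norm at most one, and hence has at most $n/K^2$ entries of size $K/\sqrt n$ or more. Concentration of Lipschitz functions on $SO(n)$ \citep[Chapter~5]{meckes} gives, with a universal $c$,
\begin{equation}\label{conc}
\PP\{|F|>x\}\le2\exp(-cnx^2/L^2).
\end{equation}

Fix $\nu\in(0,1/2)$. Let $\mathcal S$ be the set of vectors in the unit ball with at most $\nu n$ nonzero entries. Take a $1/4$-net of the unit sphere on each support. These nets have at most $\exp\{C\nu n\log(1/\nu)\}$ points in total, and they control the quadratic form up to a factor two. By \eqref{conc} with $L\le2$,
\[
\sup_{g\in\mathcal S}|g^\top Ng|\le C\sqrt{\nu\log(1/\nu)}
\]
except with probability $2e^{-\nu n}$.

Next let $\mathcal K=\{h:\|h\|\le1,\ \|h\|_\infty\le(\nu n)^{-1/2}\}$. Both $\mathcal K$ and the unit ball are symmetric convex bodies, so each has a $1/2$-net in its own norm with at most $5^n$ points. These nets control the bilinear form up to a factor four. By \eqref{conc} with $L\le2/(K\sqrt\nu)$,
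\[
\sup_{h\in\mathcal K}\|Nh\|\le\frac C{K\sqrt\nu}
\]
except with probability $2e^{-n}$.

Split a unit vector $x$ as $g+h$, where $g$ keeps the entries larger than $(\nu n)^{-1/2}$ in absolute value. Then $g\in\mathcal S$, $h\in\mathcal K$, and $|x^\top Nx|\le|g^\top Ng|+3\|Nh\|$. The constants $C$ in the last two displays are universal. Choosing $\nu$ small and then $K$ large completes the proof.
\end{proof}

The last lemma is a standard second moment calculation; compare \citet{pwbm}.

\begin{lemma}[Subcritical second moment]\label{second}
Let $1\le m\le n$ and $n\theta^2<m$. Let $\mathcal L$ be the likelihood ratio of $n$ observations from $\cN(0,I_m+\theta vv^\top)$, averaged over uniform $v$, with respect to $n$ observations from $\cN(0,I_m)$. Then $\EE_0\mathcal L^2\le(1-n\theta^2/m)^{-1/2}$.
\end{lemma}

\begin{proof}
Note that $|\theta|<1$. A Gaussian integral gives $\EE_0\mathcal L^2=\EE\{1-\theta^2(v^\top v')^2\}^{-n/2}$, where $v,v'$ are independent and uniform. Write $(x)_k=x(x+1)\cdots(x+k-1)$. We have $\EE(v^\top v')^{2k}=(1/2)_k/(m/2)_k$, and $(n/2)_k/(m/2)_k\le(n/m)^k$ because $n\ge m$. Therefore
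\[
\EE_0\mathcal L^2=\sum_{k\ge0}\frac{(n/2)_k(1/2)_k}{(m/2)_k\,k!}\,\theta^{2k}\le\sum_{k\ge0}\frac{(1/2)_k}{k!}\Big(\frac{n\theta^2}m\Big)^k=\Big(1-\frac{n\theta^2}m\Big)^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
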